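# Reoptimizing the Minimum Steiner Tree under Large Modifications of Low Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the problem of computing a Steiner tree given a minimum Steiner tree for an instance that differs in arbitrarily many places. The graph is arbitrary, but the vertices touched by the modification must form a set of bounded doubling dimension. Under this assumption we give an efficient polynomial-time approximation scheme for adding any number of terminals while changing any number of edge costs by a bounded factor. If terminals may also be removed, the error is ε times the sum of the old and the new optimum; an approximation ratio is then as hard to achieve as from scratch. Within the same additive error, the difference of the two optima can be computed when no solution is given at all.

## 1 Introduction

Reoptimization asks how much an optimal solution is worth once its instance has changed. Think of an operator who has invested heavily in computing an optimal cable network, and who learns that all stops of a new railway line must now be connected, or that prices have doubled along one corridor. Such an event may affect thousands of vertices and a large fraction of the total cost. Yet it is confined to a thin part of an otherwise complicated instance. We ask whether this is enough for the old optimum to remain useful: does a local modification have to be *small*, or only *low-dimensional*?

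The study of reoptimization goes back to [17]. For the Minimum Steiner Tree (SMT) problem, changing the status of one vertex or the cost of one edge was considered in [6, 8], and inserting vertices into the graph in [14]. Bilò and Zych [7] turned any σ-approximation for SMT into the ratios (3σ−2)/(2σ−1)+ε for removing a terminal and (2σ−1)/σ+ε for increasing an edge cost. These were improved by Goyal and Mömke [15], and Bilò [5] gave a PTAS for each of the four single modifications. The errors of these schemes add up when they are iterated, so they cover only a constant number of changes in polynomial time.

For the modifications we have in mind, the best ratio known to us comes from discarding the old solution. From scratch, SMT is NP-hard to approximate within 96/95 [12], and the ratio ln 4+ε of [10] was recently lowered to 1.288 [16]. A PTAS exists when the entire metric has bounded doubling dimension [3, 11].

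We show that it suffices for the *modification* to have bounded doubling dimension. The unchanged terminals and the Steiner vertices are unrestricted. If terminals are added and edge costs change by a bounded factor, we obtain a (1+ε)-approximation, and the exponent of the running time is an absolute constant. If terminals are removed as well, the error is ε times the sum of the two optima (Theorem 1 and Corollary 1). Within this additive error, the *change* of the optimum can be computed from scratch (Theorem 2), although each of the two optima is APX-hard. Finally, unless P = NP, the approximation scheme does not extend to arbitrary removals, to unbounded cost factors, or to unbounded dimension (Theorem 3).

All our algorithms rest on Lemma 7. It shows that a low-dimensional subset of the unchanged terminals, which we call a *screen*, reacts to the modification almost exactly as the whole instance does. Several ingredients of its proof come from earlier work. The restricted trees of Borchers and Du [9] were brought to reoptimization in [15], and exchanging their components between two solutions is the main idea of [5]. Cutting at a random place and repairing the damage is in the spirit of [2]. Shifted distance scales are used for SMT in [16]. A potential similar to the one in Lemma 5 appears, for doubling spaces, in [3].

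## 2 Preliminaries

Graphs G = (V, E, cost) are connected and have positive rational edge costs. The cost of a subgraph is the sum of its edge costs. The metric closure of G assigns to two vertices the cost of a cheapest path between them.

**Definition 1.** *Minimum Steiner Tree Problem (SMT)*

- *Instance:* a graph G = (V, E, cost) and a nonempty terminal set S ⊆ V;
- *Solution:* a subtree of G containing S;
- *Objective:* minimize its cost.

A set in a metric space is *λ-doubling* if each of its subsets can be covered by λ sets of at most half the diameter of that subset. Up to a constant factor, log λ bounds the doubling dimension. All logarithms are binary. For example, any set of vertices lying on j cheapest paths is 2j-doubling.

The *support* of a modification from (G, S) to (G′, S′), where G′ = (V, E, cost′), is the set D consisting of S △ S′ and of both endpoints of every edge whose cost changes.

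**Definition 2.** *SMT Confined Modification problem, with parameters λ ≥ 2 and γ ≥ 1*

- *Instance:* SMT instances (G, S) and (G′, S′) and a Steiner tree T for (G, S), such that cost/γ ≤ cost′ ≤ γ·cost and the support is λ-doubling in the metric closure of G;
- *Solution:* a Steiner tree for (G′, S′).

We call such a modification *(λ, γ)-confined*. We write opt and opt′ for the optimal costs of the two instances and |I| for the input size. An algorithm is *efficient* if it is deterministic and runs in time f·|I|^{O(1)}, where f depends only on λ, γ and the accuracy, and the exponent is an absolute constant.

In a finite metric space (V, d), the closed ball of radius r around x is denoted by B(x, r). A *scale* is a number 2^i with i ∈ ℤ. A *net hierarchy* of a nonempty set U consists of sets U_r ⊆ U, one for each scale r, such that

- U_{2r} ⊆ U_r,
- distinct points of U_r are at distance more than r, and
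- every point of U is within distance r of U_r.

It is computed greedily, starting from the largest scales. One point, the *root*, belongs to all the nets. Our constructions are trivial on scales far below the smallest distance and do not vary on scales far above the diameter. Hence only polynomially many scales need to be inspected.

**Observation 1.** *(a) In a λ-doubling set, a subset with pairwise distances in (ρ, 2^j ρ] has at most λ^j points. (b) If, for every ρ > 0, every subset of U with pairwise distances in (ρ, 4ρ] has at most λ points, then U is λ-doubling.*

For (a), halve the diameter j times. For (b), cover a subset of diameter 4ρ by the balls of radius ρ around a maximal set of its points with pairwise distances above ρ.

A *k-component* for a terminal set U is a connected subgraph C together with a set t(C) ⊆ U ∩ V(C), where 2 ≤ |t(C)| ≤ k. A family of components *connects* U if the sets t(C) form a connected hypergraph on U. Components may overlap. We use two known results.

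**Lemma 1** ([9], see also [5]). *Let η > 0 and k = 2^{⌈1/η⌉}. From a Steiner tree for U of cost w, one can compute in polynomial time a family of k-components that connects U and whose costs sum to at most (1+η)w.*

**Lemma 2** ([3]). *If the whole vertex set is λ-doubling in the metric closure, then SMT has an efficient (1+ε)-approximation algorithm.*

The deterministic algorithm of [3], which even solves Steiner forest, takes time n·2^{a(log log n)²} with a depending on ε and λ. This is efficient in our sense.

## 3 The SMT Confined Modification problem

We first prepare two tools. The first says that a doubling set stays doubling if we add, with some care, a bounded number of points per net point and scale.

**Lemma 3.** *Let D be a λ-doubling set with a net hierarchy (D_r), and let L ≥ 1 be a power of two. For every scale r and x ∈ D_r, let A(x, r) ⊆ B(x, Lr) have at most K points. Suppose that one of the following holds:*

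1. *for a net hierarchy (Y_r) of some set Y, always A(x, r) ⊆ Y_{r/L};*
2. *every point of every A(x, r) is at distance more than r/L from D.*

*Then the union of D and all sets A(x, r) is λ′-doubling, where λ′ depends only on λ, K and L.*

*Proof.* By Observation 1(b), it suffices to bound the size of a subset U of the union with pairwise distances in (ρ, 4ρ]. Replacing the points of U within distance ρ/4 of D by their nearest points in D gives pairwise distances in (ρ/2, 8ρ]. So there are at most λ⁴ such points.

Assign to every other u ∈ U a pair (x, r) with u ∈ A(x, r). Then Lr ≥ d(u, D) > ρ/4.

In the first case, at most one of these points has r ≥ 4Lρ, because two of them would lie in a common net and be more than 4ρ apart. The others have ρ/(4L) < r < 4Lρ. In the second case, let a > ρ/4 be the least distance from one of these points to D. All of them are within distance a+4ρ < 17a of D, so a/L ≤ r < 17La.

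Thus, apart from one point, at most 1+log(17L²) scales occur. For a fixed scale r, the centres x that occur form a set of diameter at most 4ρ+2Lr ≤ 18Lr. There are at most λ^{5+log L} of them, and each accounts for at most K points. ∎

The second tool lets us apply Lemma 2 when the Steiner vertices are unrestricted.

**Lemma 4.** *If the terminal set U is λ-doubling in the metric closure, then SMT has an efficient (1+ε)-approximation algorithm.*

*Proof.* We work in the metric closure and assume ε ≤ 1. Let k = 2^{⌈1/ε⌉} and let L be the least power of two with L ≥ 12k/ε. For every scale r, every x ∈ U_r and every nonempty N ⊆ U_{r/L} ∩ B(x, 3r) with |N| ≤ k, compute a minimum Steiner tree T_N for N using [13]. We may assume that its non-terminals have degree at least three, so it has fewer than 2k vertices. It costs at most 3kr and therefore lies in B(x, Lr).

Let A(x, r) consist of the vertices of these trees at distance more than r/L from U. Its size is bounded in terms of ε and λ. By Lemma 3, the union V′ of U and all sets A(x, r) is λ′-doubling for some λ′ depending only on ε and λ.

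Apply Lemma 1, with η = ε, to an optimal tree, and consider a component C of cost w. Choose the scale r with r/2 < w ≤ r and a point x ∈ U_r within distance r of t(C). The nearest points of U_{r/L} to the members of t(C) form a set N ⊆ B(x, 3r), and T_N costs at most w+kr/L. Move every vertex of T_N within distance r/L of U to a nearest point of U, and join each member of t(C) to its net point. The result connects t(C), uses only vertices of V′, and costs at most

w + (k+4k+k)r/L ≤ (1+ε)w.

Hence restricting the metric to V′ increases the optimum by a factor of at most (1+ε)². Apply Lemma 2 to V′ and rescale ε. ∎

We now turn to the reoptimization problem. Let d be the metric closure of the cost function min(cost, cost′). From here on, distances refer to d. For any two vertices u, v we fix a path realizing d(u, v) and call it their *link*. It costs at most γ·d(u, v) under both cost and cost′.

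The metric d and the closures of G and G′ differ by a factor of at most γ. Passing between d and either closure therefore raises a doubling constant at most to the power ⌈log 2γ⌉. After redefining λ, we may assume that the support D is λ-doubling for d. Put

Y = S ∖ D = S′ ∖ D, P = S ∩ D, P′ = S′ ∩ D.

If D is empty, nothing has changed. If Y is empty, Lemma 4 applies to both instances, and Theorems 1 and 2 below are immediate. So we assume that both sets are nonempty.

Informally, the algorithm works as follows. It selects a screen X ⊆ Y that represents Y accurately near D and more coarsely farther away. At places and scales where Y is too rich to be represented by few points, it gives up; these places turn out to be negligible compared with the cost of connecting Y. The terminal set X ∪ P′ is doubling, so Lemma 4 provides a good tree for it. On every scale we then take the components of this tree that lie near D and the components of T that lie elsewhere.

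After cheap repairs this gives a tree for Y ∪ P′. The components left over give a tree for X ∪ P. They therefore cannot be too cheap, which bounds the cost of the components we took.

### The screen

Fix an accuracy δ ∈ (0, 1] and set

η = δ/100, k = 2^{⌈1/η⌉}, m = ⌈γk/η⌉, R = 2^m, μ = λ^{2m+3}, K₀ = 48μR³.

Fix net hierarchies (D_r) and (Y_r), and let y₀ be the root of the latter. By Observation 1(a), a ball of radius 2Rr contains at most μ points of D_r, and a ball of radius 3r contains at most μ points of D_{r/R²}.

A *cell* is a pair (x, r) with r a scale and x ∈ D_r. We let

Y(x, r) = Y_{r/R²} ∩ B(x, 2Rr), n(x, r) = |Y(x, r)|.

Let ℓ be the length of a minimum Steiner tree for Y in (V, d). The next lemma bounds the crowded cells of all scales together.

**Lemma 5.** *The sum of n(x, r)·r over all cells with n(x, r) > K₀ is at most 8μR²(3m+5)ℓ.*

*Proof.* Embed (V, d) isometrically in ℝ^V with the maximum norm, by v ↦ d(v, ·). Draw a minimum Steiner tree for Y with straight segments, obtaining a connected set M. Let h(z) be the infimum of the sum of diameters over all finite covers of M by sets of diameter at most z. The function h is nonincreasing and takes values in [0, ℓ].

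Fix a scale r and put ρ = r/R². Let N be the set of x ∈ D_r with n(x, r) > K₀, and suppose that it is nonempty. Let U be the union of the sets Y(x, r) over x ∈ N. The points of U are more than ρ apart, and there are at least two of them. Moreover |U| ≥ Σ_{x∈N} n(x, r)/μ, as each point belongs to at most μ of these sets.

Take any finite cover of M by sets of diameter at most ρ/4, and let y ∈ U. Being connected, M has a point at each distance in [0, ρ/4] from y. Since the distance from y is a 1-Lipschitz function, the covering sets that contain such a point have total diameter at least ρ/4. These sets lie within distance ρ/2 of y, so no set is counted for two points of U.

Replace all the counted sets by the balls of radius 3Rr around the points of N. This gives another cover of M. Hence

h(8Rr) ≤ h(ρ/4) − Σ_{x∈N} ( n(x, r)ρ/(4μ) − 6Rr ) ≤ h(ρ/4) − Σ_{x∈N} n(x, r)·r/(8μR²),

where the second step uses n(x, r) > K₀. The inequality also holds for empty N. The ratio of 8Rr to ρ/4 is 2^{3m+5}. Summed over all scales, the differences h(ρ/4) − h(8Rr) thus split into 3m+5 telescoping sums, each at most ℓ. ∎

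For a threshold K, let Δ(K) be K times the sum of r over all cells with n(x, r) > K. Let q = ⌈16γμ²R²(3m+5)/η⌉ and consider the thresholds 2^i K₀ for 0 ≤ i < q. Those below a number n sum to less than 2n, so Lemma 5 gives

Σ_{0≤i<q} Δ(2^i K₀) ≤ 16μR²(3m+5)ℓ.

We fix the threshold K among these that minimizes Δ(K), and write Δ = Δ(K). Then

γμΔ ≤ ηℓ. (1)

**Definition 3.** A cell is *dense* if n(x, r) > K and *sparse* otherwise. Let X(x, r) = Y(x, r) for a sparse cell, and let X(x, r) consist of one point of Y(x, r) for a dense cell. The *screen* X is the union of all sets X(x, r).

The screen is efficiently computable. It contains y₀, since Y(x, r) = {y₀} for large r. Lemma 3 with L = R² gives the following.

**Observation 2.** *The set X ∪ D is λ′-doubling, where λ′ depends only on δ, λ and γ.*

### The procedure Exchange

Put Y₁ = Y and Y₂ = X. For i = 1, 2, the procedure receives a set P_i ⊆ D, a cost function c_i ∈ {cost, cost′} and a tree T_i containing Y_i ∪ P_i. It returns a tree T₁₂ containing Y₁ ∪ P₂, to be priced by c₂, and a tree T₂₁ containing Y₂ ∪ P₁, to be priced by c₁. We describe the construction of T₁₂. About Y₁ and Y₂ it uses only X ⊆ Y_i ⊆ Y, so T₂₁ is obtained by interchanging the indices.

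We first take care of the dense cells. For each of them, let J(x, r) = D_{r/R²} ∩ B(x, 3r), and link every point of J(x, r) to the single point of X(x, r). Let J be the union of the sets J(x, r), and H the union of these links. A dense cell contributes at most μ links of length at most 3Rr. As K ≥ 3μR, we have c_i(H) ≤ γΔ for both i.

The graph T_i ∪ H is connected and contains S_i := Y_i ∪ P_i ∪ J. Lemma 1, applied to a spanning tree of it, yields a family 𝒞_i of k-components connecting S_i. We write w(C) = c_i(C) for C ∈ 𝒞_i, and we let W be the sum of w(C) over both families. Note that V(C) has diameter at most w(C). With b = c₁(T₁)+c₂(T₂), we have

W ≤ (1+η)(b+2γΔ). (2)

The rest of the construction depends on two parameters s ∈ {0, …, m−1} and τ ∈ [1/2, 1], which are the same for T₁₂ and T₂₁. The *levels* are the scales 2^s R^j with j ∈ ℤ. The level of a component C is the level r with r/R < w(C) ≤ r. For a level r, the *zone* Z_r is the union of the balls B(x, τRr) over all sparse cells (x, r).

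A component *crosses* Z_r if it has vertices both inside and outside Z_r. A component of level r is *inner* if all its vertices lie in Z_r, and *outer* if none does.

For v ∈ Y ∪ D, define π_r(v) as

- a nearest point of Y_{r/R²}, if v ∈ Y ∩ Z_r;
- a nearest point of D_{r/R²}, if v ∈ D ∖ Z_r;
- v itself, otherwise.

This map moves points by at most r/R² and fixes y₀. Let S₁₂ = Y₁ ∪ P₂ ∪ J, and call a vertex *active* at level r if it belongs to S₁ ∖ Z_r or to S₂ ∩ Z_r.

*Remark 1.* Let r be a level.

(a) For every p ∈ D ∖ Z_r there is a dense cell (x, r) such that π_r(p′) ∈ J(x, r) for all p′ ∈ D ∖ Z_r with d(p, p′) ≤ r.

(b) If v is active, then π_r(v) ∈ S₁₂. If v ∈ S₁₂, then π_r(v) is active and belongs to S₁₂.

*Proof.* For (a), choose x ∈ D_r within distance r of p. The cell (x, r) is dense, as otherwise p ∈ Z_r. Moreover d(x, π_r(p′)) ≤ 2r+r/R² ≤ 3r.

For (b), a vertex v ∈ Y ∩ Z_r is within distance Rr of the centre of a sparse cell (x, r), so π_r(v) ∈ Y(x, r) ⊆ X. A vertex of D ∖ Z_r is mapped into J by (a). Both assertions hold for these vertices, since X ∪ J is contained in each of S₁, S₂ and S₁₂. All other vertices are fixed by π_r. For them it suffices to note that S₁ and S₁₂ agree on Y ∖ Z_r, while S₂ and S₁₂ agree on D ∩ Z_r. ∎

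We *retain* the outer components of 𝒞₁ and the inner components of 𝒞₂. The graph F₁₂ consists of the vertices S₁₂, the graph H, and one *piece* for every retained component C. If C has level r, its piece is defined as follows.

- If C is inner, take C and the links from v to π_r(v) for v ∈ t(C).
- If C is outer and avoids D, take C.
- If C is outer and meets D, then for each v ∈ t(C) take a path in C from v to a vertex p_v ∈ D with no other vertex in D, together with the link from p_v to π_r(p_v).

In each case, **all vertices π_r(v) with v ∈ t(C) lie in one connected component of F₁₂.** This is clear in the first two cases. In the third, Remark 1(a) places all π_r(p_v) in one set J(x, r), which H connects. Here π_r(v) = v if v ∈ Y, and p_v = v if v ∈ D.

The edges taken from an outer component never have both endpoints in D, so c₁ and c₂ agree on them. The c₂-cost of any piece is therefore at most

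w(C) + γkr/R² ≤ (1+γk/R)·w(C) ≤ (1+η)·w(C). (3)

Finally, we go through the pairs of vertices of S₁₂ in order of increasing distance, adding the link of a pair whenever its ends are not yet connected. We call these links *repairs*. Algorithm 1 summarizes the procedure.

> **Algorithm 1** Exchange
>
> **Input:** sets P_i, cost functions c_i and trees T_i, for i = 1, 2
>
> 1. Compute H and the families 𝒞₁ and 𝒞₂.
> 2. For each s, and each classification of the components as inner, outer or neither that some τ induces:
>    - build F₁₂ and F₂₁;
>    - add the repairs to each of them;
>    - extract trees T₁₂ and T₂₁ containing S₁₂ and S₂₁, respectively.
>
> **Output:** the pair minimizing c₂(T₁₂)+c₁(T₂₁)

For fixed s, the class of a component changes at most twice as τ grows, at easily computed values. The procedure is thus efficient.

It remains to bound the repairs. For a level r, let Γ_r be the graph on S₁₂ in which two vertices are adjacent if they are connected in F₁₂ or their distance is at most 3r/R. Let κ_r+1 be its number of connected components. A member C of 𝒞₁ or 𝒞₂ is *critical at r* if

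- its level exceeds r, or
- it crosses Z_r, and in addition its level equals r or d(V(C), D) > r.

**Lemma 6.** *If a_r components are critical at level r and e_r cells of scale r are dense, then κ_r ≤ k·a_r + 2μK·e_r.*

*Proof.* Let v ∈ S₁₂ and u₀ = π_r(v). By Remark 1(b), u₀ is active, and v, u₀, π_r(u₀) lie in one connected component of Γ_r. Let i = 1 if u₀ ∉ Z_r and i = 2 otherwise. Since 𝒞_i connects S_i, there is a sequence u₀, u₁, … of vertices of S_i, ending in y₀, with u_j, u_{j+1} ∈ t(C_j) for some C_j ∈ 𝒞_i.

Follow this sequence as long as C_j has level at most r and does not cross Z_r. The vertices visited stay on the same side of Z_r as u₀, so they are active. We claim that in each such step π_r(u_j) and π_r(u_{j+1}) are equal or adjacent in Γ_r. If C_j has level r, this holds because C_j is retained. If its level is smaller, the two points are within distance r/R+2r/R² ≤ 3r/R.

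If we reach the end of the sequence, v is connected to y₀ in Γ_r. Otherwise v is connected to π_r(u) for an active vertex u ∈ t(C), where C has level above r or crosses Z_r. Critical components C account for at most k·a_r such points π_r(u).

Suppose that C is not critical. Then it crosses Z_r, has diameter at most r/R, and comes within distance r of D. So some x ∈ D_r is within distance 2r+r/R of all vertices of C. One of these vertices is outside Z_r and τR ≥ 3, hence (x, r) is dense. There are two cases.

- If u ∈ D, a nearest point of D_{r/R²} to u lies in J(x, r).
- If u ∈ Y, we use that C has a vertex in Z_r. This gives a sparse cell (x′, r) with d(u, x′) ≤ Rr+r/R. A nearest point of Y_{r/R²} to u then lies in X(x′, r), and d(x, x′) ≤ 2Rr.

In both cases the net point belongs to S₁₂ and is within distance 2r/R² of π_r(u), so it is connected to v in Γ_r. For a given dense cell (x, r), there are at most μ+μK ≤ 2μK possible net points.

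We have found at most k·a_r+2μK·e_r vertices which, together with y₀, meet every connected component of Γ_r. ∎

**Lemma 7.** *Exchange returns trees T₁₂ containing Y ∪ P₂ and T₂₁ containing X ∪ P₁ such that*

c₂(T₁₂) + c₁(T₂₁) ≤ (1+δ)(c₁(T₁) + c₂(T₂)).

*Proof.* Choose s and τ independently and uniformly. It suffices to prove the bound in expectation.

For each level r, at most κ_r repairs are longer than 3r/R. The intervals (3r/R, 3r] partition the positive reals, so the repairs of F₁₂ cost at most 3γ Σ_r rκ_r. By Lemma 6 and the definition of Δ, this is at most

3γk Σ_r r·a_r + 6γμΔ, (4)

where r ranges over the levels.

We bound the expected contribution of one component C to Σ_r r·a_r. The level of C exceeds r exactly when r < w(C). Every scale is a level with probability 1/m, and the scales below w(C) sum to less than 2w(C). These levels therefore contribute at most 2w(C)/m.

Now fix s. If C crosses Z_r, then d(V(C), D) ≤ Rr. So C can be critical through a crossing at only two levels: its own, and the one with r < d(V(C), D) ≤ Rr. The distance to the nearest centre of a sparse cell of scale r varies by at most w(C) on V(C). A crossing requires τRr to fall within the range of this distance, which has probability at most 2w(C)/(Rr). The two levels thus contribute at most 4w(C)/R ≤ 4w(C)/m.

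Consequently the expectation of (4) is at most

18γkW/m + 6γμΔ ≤ 18ηW + 6γμΔ,

and the same holds for the repairs of F₂₁.

No component is retained in both F₁₂ and F₂₁. By (3), all pieces together cost at most (1+η)W. The two copies of H cost at most 2γΔ. The expected total is hence at most (1+37η)W+14γμΔ.

Since T₁ contains Y, we have ℓ ≤ b, and (1) gives γμΔ ≤ ηb. Using (2) and η ≤ 1/100, the expected total is at most

((1+37η)(1+η)(1+2η) + 14η)·b ≤ (1+100η)·b = (1+δ)·b. ∎

### The approximation scheme

Let opt_X and opt′_X be the optimal costs of (G, X ∪ P) and (G′, X ∪ P′). Clearly opt_X ≤ opt and opt′_X ≤ opt′. Apply Lemma 7 to optimal trees for (G, S) and (G′, X ∪ P′), and then to optimal trees for (G′, S′) and (G, X ∪ P). This gives

opt′ + opt_X ≤ (1+δ)(opt + opt′_X), opt + opt′_X ≤ (1+δ)(opt′ + opt_X).

So the modification has nearly the same effect on the screen as on the whole instance:

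|(opt′ − opt) − (opt′_X − opt_X)| ≤ δ(opt + opt′). (5)

We can now prove our main result.

**Theorem 1.** *For every ε ∈ (0, 1] there is an efficient algorithm that, given a (λ, γ)-confined modification and any Steiner tree T for (G, S), returns a Steiner tree T′ for (G′, S′) with*

cost′(T′) − opt′ ≤ cost(T) − opt + ε·(cost(T) + opt′).

*Proof.* Compute the screen for δ = ε/4. By Observation 2 and Lemma 4, we can efficiently find a Steiner tree A′ for (G′, X ∪ P′) with cost′(A′) ≤ (1+δ)opt′_X. Run Exchange on (P, cost, T) and (P′, cost′, A′), and return T′ = T₁₂.

The other tree T₂₁ is feasible for (G, X ∪ P), so it costs at least opt_X. Lemma 7 and (5) now give

cost′(T′) ≤ (1+δ)·cost(T) + (1+δ)²·opt′_X − opt_X

≤ cost(T) + (opt′_X − opt_X) + 3δ·(cost(T) + opt′)

≤ cost(T) + (opt′ − opt) + 4δ·(cost(T) + opt′). ∎

**Corollary 1.** *Suppose that T is optimal. For (λ, γ)-confined modifications that remove no terminal, there is an efficient (1+ε)-approximation algorithm. The same holds with removals if opt ≤ β·opt′ for a constant β.*

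*Proof.* Apply Theorem 1 with accuracy ε/(1+β). If S ⊆ S′, then opt ≤ γ·opt′, so we can take β = γ. ∎

For instance, let the costs stay the same, and remove any number of terminals lying on j cheapest paths whose ends remain terminals. Each path costs at most opt′, so the corollary applies with λ = 2j and β = j+1.

## 4 The Cost of a Modification

Neither the screen nor inequality (5) involves the tree T. Thus the old solution is needed to build the new tree, but not to estimate what the modification will cost.

**Theorem 2.** *For every ε ∈ (0, 1] there is an efficient algorithm that, given only two instances related by a (λ, γ)-confined modification, computes opt′ − opt within an additive error of ε(opt + opt′).*

*Proof.* Compute the screen for δ = ε/2. By Observation 2 and Lemma 4, we can find (1+δ)-approximate trees A for (G, X ∪ P) and A′ for (G′, X ∪ P′). The number cost′(A′) − cost(A) differs from opt′_X − opt_X by at most δ(opt+opt′). The claim follows from (5). ∎

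As an application, consider a list of (λ, γ)-confined modifications of one instance, each of which only adds terminals and raises costs. Choosing the one with the largest estimate maximizes the new optimum within a factor of 1−4ε. This is possible although the quantity being maximized is NP-hard to approximate within some constant factor.

## 5 Hard Modifications

We now show that none of the three restrictions in the first part of Corollary 1 can simply be dropped. A variant is *as hard as SMT* if a polynomial-time α-approximation for it, with α constant, yields one for SMT.

**Theorem 3.** *Suppose that an optimal tree for the old instance is given.*

1. *Removing a 2-doubling set of terminals, with costs unchanged, is as hard as SMT.*
2. *Increasing edge costs by unbounded factors, with terminals unchanged and a 2-doubling support, is as hard as SMT. The same holds for decreasing them.*
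3. *Adding a set of pairwise equidistant terminals, with costs unchanged, has no PTAS unless P = NP.*

*Proof.* (1) Take an SMT instance with vertices v₁, …, v_n, where n ≥ 2, terminal set S′ and diameter z. Attach a new leaf t_i to each v_i by an edge of cost 4^i z. This does not change the optimum for S′. Let S = S′ ∪ {t₁, …, t_n}. Every Steiner tree for S contains all vertices, so a minimum spanning tree is optimal for S.

For i < j, the distance between t_i and t_j lies between 4^j z and (3/2)·4^j z. Splitting off the leaf of largest index from a set of new leaves therefore at least halves its diameter. Hence the new leaves form a 2-doubling set, and removing them from S restores the given instance.

(2) Take a complete metric instance on v₁, …, v_n as the new instance. Let the old cost of {v_i, v_j} be z·|i−j|. The old metric is a line metric, hence 2-doubling, and the path visiting the terminals in the order of their indices is optimal for it. For small z the modification increases every cost, and for large z it decreases every cost.

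(3) This is a variant of the reduction of Bern and Plassmann [4]. Take a cubic graph with e edges and minimum vertex cover size c, so that e ≤ 3c. The SMT graph has the vertices of the cubic graph, a root, and a vertex t_f for every edge f. The root is joined to every original vertex, and t_f to both ends of f, at cost 1. Any two vertices t_f are joined at cost 2, which is also their distance. The root is the only old terminal, and all t_f are added.

A minimum vertex cover gives a tree of cost e+c. Conversely, hang any Steiner tree from the root. Take its original vertices, and one end of f for every t_f whose parent edge costs 2. This is a vertex cover whose size is at most the cost of the tree minus e. A (1+ε)-approximate tree thus yields a (1+4ε)-approximate vertex cover, and vertex cover in cubic graphs is APX-hard [1]. ∎

Adding and removing a single terminal both admit a PTAS [5]. For a doubling set of terminals the two operations behave differently: addition still has an approximation scheme, while removal is as hard as starting afresh.

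## 6 Concluding remarks

Table 1 places our results next to the known one for single modifications.

| Modification | Support | Approximability |
|---|---|---|
| One terminal or one edge cost | at most two vertices | PTAS [5] |
| Terminals added, costs changed by a bounded factor | doubling | efficient PTAS (Corollary 1) |
| The same, with terminals also removed | doubling | error ε(opt+opt′) (Theorem 1); ratio as hard as SMT (Theorem 3) |
| Costs changed by unbounded factors | doubling | as hard as SMT (Theorem 3) |
| Terminals added | equidistant | no PTAS unless P = NP (Theorem 3, after [4]) |

**Table 1.** SMT reoptimization from an optimal tree in arbitrary graphs.

The factor f in our running times is a tower of exponentials, and we have not tried to reduce it. How it must depend on the dimension of the support is open. We also do not know whether removing the terminals on one arbitrary cheapest path admits a PTAS when the old optimum is much larger than the new one. The leaves used in Theorem 3 do not lie on such a path.
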